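# A Sharp Citation Threshold for Spurious Likelihood Maxima in a Gated Choice Model of LLM Rationales

Claude

*Autonomous unpublished manuscript*

## Abstract

Arnaudo, Bennouna and Martin (2026) score items with a gated Bradley–Terry model, in which an LLM judge may cite a feature and, if it does, names a winner. For one feature, bounded scores and dense comparisons, they prove that the likelihood has exactly one stationary point in a shrinking neighborhood of the truth. In the same setting, we determine when the restriction on the scores can be dropped. The answer is an explicit threshold on the citation propensity, equal to $\log\frac{3\sqrt3-5}{8}\approx-3.708$ for a judge without position bias. At or above it, only one stationary point has bias parameters near the truth. Below it, there can be $2^{\Omega(n)}$ such local maxima on $n$ items. For a rare feature and no position bias, one of them has correlation tending to $-1$ with the true scores and passes both of the authors' reliability diagnostics. We also construct uneven dense designs on which gradient flow from zero reaches a wrong maximum below the threshold, and others on which wrong maxima, with distant bias parameters, exist above it.

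## 1 Introduction

Suppose that a recruiter asks an LLM to compare applications in pairs, and that a few applicants hold a rare credential. The judge seldom mentions the credential when neither applicant has it. When exactly one has it, the judge mentions it often and nearly always favors the holder. The recruiter then fits a choice model and expects the holders to come out on top.

The model of Arnaudo, Bennouna and Martin (2026), henceforth ABM, offers a competing explanation of these data. A large score gap of either sign makes a citation likely, so a holder placed far *below* everyone else also accounts for many citations. Her wins then become upsets. To move her to the top, however, an optimizer must pass through scores at which she should hardly be cited at all. The wrong explanation may therefore be a local maximum.

ABM prove that a consistent local maximum exists and is the only stationary point within distance of order $\sqrt{\log n/n}$ of the truth. They offer this as support for fitting the model with a local optimizer. We ask how far their uniqueness statement extends.

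**Contributions.** We work throughout with one feature, bounded scores and dense designs, as in their Theorem 1. Their neighborhood restricts both the scores and the judge's bias parameters $(\gamma,\beta)$. We show that the restriction on the scores can be removed, for all such designs and scores, exactly when the true citation propensity satisfies $\gamma^*\ge\gamma_c(\beta^*)$, for an explicit function $\gamma_c$ (Theorem 1). This is also the condition under which raising an item's score never lowers its chance of being cited as the winner. Below the threshold, we give an example in which *every subset* of the holders is ranked last at some local maximum.

We then examine three possible safeguards.

- **A neutral start.** Everywhere below the threshold, there is a design on which gradient flow from zero converges to a wrong ranking (Theorem 2).
- **Frequent citations.** For every $(\gamma^*,\beta^*)$, some design has a wrong local maximum once the bias parameters are unrestricted (Theorem 3).
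- **Reliability filtering.** For a rare feature with $\beta^*=0$ and $\gamma^*\le-4$, the filter of ABM's cover-letter study can keep the reversed fit and discard the correct one (Corollary 1).

## 2 Related work

**Paired comparisons with ties.** The closest work is ABM, who identify the loss of concavity but do not study distant stationary points. The tie model of Davidson (1970) and its order-effect version (Davidson and Beaver, 1977) have concave log-likelihoods. The general theory of Han, Xu and Chen (2023) assumes both monotone win probabilities and log-concavity. The recent bounds of Han, Luo and Xu (2026) concern the concave Bradley–Terry likelihood. Spurious maxima cannot occur in these settings.

**Multimodal likelihoods.** Multiple maxima for an individual response pattern are classical in item response theory (Samejima, 1973). Non-uniqueness is also a known concern in unfolding models, whose response curves are not monotone (Andrich, 1995). Jin et al. (2016) construct bad maxima for well-specified Gaussian mixtures and show that local search from a random start can fail. We know of no earlier threshold of this kind for the gated model.

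**Techniques.** Solving likelihood equations by a Newton iteration in the sup norm follows Simons and Yao (1999). Combining a sign condition on the population gradient with uniform concentration follows Mei, Bai and Montanari (2018). Summing score equations over level sets of the error is used by Han, Xu and Chen (2023).

## 3 Model and Main Results

**Statistical choice model.** A design on $n\ge3$ items is a multiset of ordered pairs $p=(i,j)$, with $i$ shown first. Write $\Delta_p=s_i-s_j$ and $\zeta=(\gamma,\beta)$, and let $\sigma$ be the sigmoid. At gap $x$, a verdict $T\in\{-1,0,+1\}$ has probabilities

$$P_0(x)=1-g(x),\qquad P_{\pm1}(x)=g(x)\,\sigma(\pm(x+\beta)),\qquad g(x)=\sigma(f(x)+\gamma).$$

We take $f(x)=\log(2\cosh\alpha x)$ with $0<\alpha\le1$. ABM use $\alpha=1$, and they observe that $\alpha=1/2$ gives the gate of Davidson's model. Verdicts are drawn independently at $\theta^*=(s^*,\zeta^*)$, where $\zeta^*$ does not depend on $n$. We keep two of their assumptions.

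- **A1 (dense design).** Each unordered pair is compared between $1$ and $m^*$ times.
- **A2 (bounded scores).** $\mathbf 1^\top s^*=0$ and $\|s^*\|_\infty\le C_s$.

Their additional assumption on the efficient information follows from these two in this model (Lemma 3).

**Parameter estimation.** Put $\ell_T=-\log P_T$. For a fixed $\lambda\ge0$, the objective is

$$\mathcal L(\theta)=\sum_p\ell_{T_p}(\Delta_p,\zeta)+\frac\lambda2\|s\|_2^2,\qquad \theta=(s,\zeta)\in\Theta:=\mathbf 1^\perp\times\mathbb R^2 .$$

A *mode* is a stationary point of $\mathcal L$ whose Hessian is positive definite on $\Theta$. It is thus a strict local maximum of the penalized likelihood in all parameters jointly. *Gradient flow* means $\dot\theta=-G(\theta)$, where

$$G=\big(n^{-1}\nabla_s\mathcal L,\ n^{-2}\nabla_\zeta\mathcal L\big).$$

This scaling reflects the number of comparisons that each parameter enters.

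Set $\varepsilon_n=\sqrt{\log n/n}$ and fix any $c>0$. "With high probability" (w.h.p.) means with probability $1-O(n^{-c})$. Constants may depend on $c,\alpha,\lambda,\zeta^*,m^*$ and $C_s$, but not on $n$.

**The threshold.** Define $\gamma_c(\beta)\in[-\infty,\infty)$ by

$$e^{\gamma_c(\beta)}=\sup_{y>0}\ e^{-f(y)}\Big[f'(y)\big(1+e^{|\beta|-y}\big)-1\Big].\tag{1}$$

Lemma 1 shows that $\gamma\ge\gamma_c(\beta)$ exactly when $P_{+1}$ and $P_{-1}$ are both monotone. For ABM's link,

$$\gamma_c(0)=\log\frac{3\sqrt3-5}{8}\approx-3.708,$$

which corresponds to citing the feature in about $4.7\%$ of comparisons between equal items. For Davidson's gate, $\gamma_c(\beta)=-\infty$ if and only if $|\beta|\le\log9$.

**Theoretical guarantees and their limits.**

**Theorem 1 (Sharp threshold).** *Assume A1.*

*(a) Suppose that $\gamma^*\ge\gamma_c(\beta^*)$ and A2 holds. There are constants $r,C>0$ such that w.h.p. $\mathcal L$ has exactly one stationary point in*

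$$\Theta_r=\mathbf 1^\perp\times\{\zeta:\|\zeta-\zeta^*\|_\infty\le r\}.$$

*This point is a mode, and its $\ell_\infty$ distance from $\theta^*$ is at most $C\varepsilon_n$.*

*(b) Suppose that $\gamma^*<\gamma_c(\beta^*)$. There are constants $\delta_0>y_0>0$ and $c_1,C>0$ with the following property. Let a set $H$ of $h\le c_1n$ holders have true score $\delta_0$ above the common score of all other items. If $\beta^*\ne0$, let holders take the position favored by the judge whenever they meet a non-holder. For $S\subseteq H$, let $s^S$ be the centered version of $\delta_0\mathbf 1_{H\setminus S}-y_0\mathbf 1_S$. Then w.h.p. there are $2^h$ distinct modes $\hat\theta_S$, one for each $S\subseteq H$, with*

$$\|\hat\theta_S-(s^S,\zeta^*)\|_\infty\le C\,(h/n+\varepsilon_n).$$

When $\beta^*=0$, part (b) holds for *every* dense design, including a round robin with randomized presentation order. Taking $h$ to be a small multiple of $n$ places $2^{\Omega(n)}$ modes in $\Theta_r$, for any fixed $r>0$. The two parts therefore form an exact dichotomy. Taking $h=\lfloor\sqrt{n\log n}\rfloor$ gives $2^h$ modes whose bias parameters all attain the rate in ABM's theorem.

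Part (a) also suggests a change to the model. With $\alpha=1/2$, it applies at every citation rate provided that $|\beta^*|\le\log9$, and part (b) shows that $\log 9$ cannot be increased.

The next theorem shows that a wrong mode can be reached from a neutral start.

**Theorem 2 (Failure from the origin).** *Suppose that $\gamma^*<\gamma_c(\beta^*)$. For $n$ divisible by $3$, there are designs and scores satisfying A1–A2 such that the following holds w.h.p. Gradient flow from $\theta=0$ converges to a mode that ranks every item of the true top third below every item of the true middle third.*

Finally, the restriction on $\zeta$ in Theorem 1(a) cannot be removed at any value of $\zeta^*$.

**Theorem 3 (No unrestricted uniqueness).** *For every $\alpha\in(0,1]$ and $\zeta^*\in\mathbb R^2$ there is an integer $k$ with the following property. For $n$ divisible by $k$, there are designs and scores satisfying A1–A2 such that w.h.p. some mode strictly reverses the true order of at least $(n/k)^2$ pairs. If $\alpha=1$ and $\beta^*=0$, each pair can be shown equally often in its two orders.*

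The designs in Theorems 2 and 3 compare some pairs much more often than others. Their constant $m^*$ is large but independent of $n$.

## 4 Application to the Reliability Diagnostics

ABM screen each fitted feature with two statistics. The first, $\kappa$, is the ratio of the largest to the second smallest eigenvalue of the score block of the Fisher information. This block is the Laplacian with edge weights

$$I(x)=g(x)(1-g(x))f'(x)^2+g(x)\sigma'(x+\beta),$$

evaluated at the fit. The second is $\rho=1-\nu/\operatorname{Var}(\hat s)$, where $\nu$ is the average sandwich variance of the fitted scores. Their cover-letter study keeps a feature when $\kappa\le10$ and $\rho\ge0.75$.

**Corollary 1 (A reversed fit passes the filter).** *In Theorem 1(b), take $\alpha=1$ and $\beta^*=0$, compare each pair once, and let $h/\log n\to\infty$ and $h/n\to0$. Then w.h.p. the mode $\hat\theta_H$ satisfies*

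$$\operatorname{corr}(\hat s,s^*)=-1+o(1),\qquad \rho=1-o(1),\qquad \kappa\le\tfrac{22}{3}+o(1).$$

*If also $\gamma^*\le-4$, then w.h.p. the consistent mode $\hat\theta_\emptyset$ has $\kappa>17$.*

Such citation propensities occur in practice. ABM report $\hat\beta=0.005$, and four of their 21 retained features have $\hat\gamma$ below $-3.708$, namely $-3.79$, $-4.16$, $-4.74$ and $-5.13$. Their experiments use sparse designs, and we do not claim that any of their fits is spurious.

## 5 Conclusion

For one feature on dense designs, with bias parameters near the truth, monotonicity of the win probabilities is the exact condition that excludes spurious stationary points. When it fails, there can be exponentially many modes, and local diagnostics can prefer a wrong one. Two questions remain open. One is the landscape on sparse designs. The other is whether an evenly weighted, order-balanced round robin can have a spurious mode above the threshold, with distant bias parameters.

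## Appendix A. Theory of the Threshold

### A.1 Notation and external tools

Constants $C$ may change between lines. For $v=(u,z)\in\mathbb R^n\times\mathbb R^2$, put

$$\|v\|^2=\|u\|_2^2/n+\|z\|_2^2\le3\|v\|_\infty^2 .$$

In the associated inner product, $G$ is the gradient of $\mathcal L/n^2$. Its Jacobian $J$ is self-adjoint, and $\langle v,Jv\rangle=n^{-2}v^\top\nabla^2\mathcal L\,v$. Both $G$ and $J$ map $\Theta$ into $\Theta$. We write $J\succeq\mu$ if $\langle v,Jv\rangle\ge\mu\|v\|^2$ on $\Theta$.

All derivatives of $\ell_T(x,\zeta)$ of orders one to three are bounded on $\mathbb R^3$. Under A1 it follows that, for any verdicts and every item $i$,

$$\|Jv\|_\infty\le C\|v\|_\infty,\qquad |(Jv)_i-J_{ii}u_i|\le C\|v\|,\tag{2}$$

$$\|(J(\theta)-J(\theta'))v\|_\infty\le C\|\theta-\theta'\|_\infty\|v\|_\infty.\tag{3}$$

Inequality (3) also bounds the eigenvalues of $J(\theta)-J(\theta')$, and hence its operator norm for $\|\cdot\|$.

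We use Hoeffding's inequality and the following fact.

**Fact 1 (Matrix Bernstein; Tropp, 2012).** *Let $X_l$ be independent, centered, self-adjoint operators in dimension $d$, with $\|X_l\|\le R$ and $\|\sum_l\mathbb EX_l^2\|\le V$. Then*

$$\mathbb P\Big(\Big\|\sum_lX_l\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2V+2Rt/3}\Big).$$

### A.2 A single comparison

In this subsection the fitted and true bias parameters coincide, and we omit stars.

**Lemma 1 (Meaning and value of the threshold).** *The following are equivalent: (i) $\gamma\ge\gamma_c(\beta)$; (ii) $P_{+1}$ is nondecreasing and $P_{-1}$ is nonincreasing; (iii)*

$$(1-g(y))f'(y)\le\sigma(y-|\beta|)\quad\text{for all }y>0.\tag{4}$$

*For $\alpha=1$ and $\beta=0$, the supremum in (1) equals $(3\sqrt3-5)/8$ and is attained only at $\cosh y=2$. For $\alpha=1/2$, it is zero exactly when $|\beta|\le\log9$.*

*Proof.* The expression in (1) tends to $0$ as $y\to\infty$, so the supremum is nonnegative. Solving (4) for $e^\gamma$ shows that (i) and (iii) are equivalent. Next,

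$$(\log P_{+1})'(x)=(1-g(x))f'(x)+\sigma(-x-\beta).$$

This is positive for $x\ge0$, and at $x=-y$ it equals $\sigma(y-\beta)-(1-g(y))f'(y)$. Negating $x$ and $\beta$ exchanges $P_{+1}$ and $P_{-1}$. Hence (ii) and (iii) are equivalent.

For $\alpha=1$ and $\beta=0$, write $\tanh y=\cos\varphi$ and $1/\cosh y=\sin\varphi$, with $0<\varphi<\pi/2$. The expression in (1) becomes $\frac12(1-\cos\varphi)(\cos\varphi-\sin\varphi)$. Its derivative is $\sqrt2\sin(\varphi/2)\cos(3\varphi/2+\pi/4)$. The unique maximum is at $\varphi=\pi/6$ and has the stated value.

For $\alpha=1/2$, put $z=e^{-y}\in(0,1)$. The bracket in (1) is nonpositive exactly when

$$e^{|\beta|}\le\frac{1+3z}{z(1-z)}=9+\frac{(1-3z)^2}{z(1-z)}.$$

This holds for all $z$ if and only if $e^{|\beta|}\le9$. ∎

The expected derivative of the loss at fitted gap $x$, when the true gap is $\delta$, is

$$\psi(x,\delta)=(g(x)-g(\delta))f'(x)+g(\delta)\big[\sigma(x+\beta)-\sigma(\delta+\beta)\big].\tag{5}$$

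It changes sign when $x,\delta,\beta$ are all negated. Also $\psi(\delta,\delta)=0$ and $\partial_x\psi(\delta,\delta)=I(\delta)>0$.

**Lemma 2 (Sign of the population score).**

*(a) For any $\gamma$, $\psi(x,\delta)$ has the sign of $x-\delta$, except possibly when $x\delta<0$ and $|x|<|\delta|$.*

*(b) If $\gamma\ge\gamma_c(\beta)$, there is $c_0>0$ such that, for all $x\in\mathbb R$ and $|\delta|\le2C_s$,*

$$\operatorname{sign}(x-\delta)\,\psi(x,\delta)\ge c_0\min(|x-\delta|,1).$$

*(c) If $\gamma<\gamma_c(\beta)$ and $\beta\ge0$, the supremum in (1) is attained at some $y_0>0$, and there is $\delta_0>y_0$ with*

$$\psi(-y_0,\delta_0)=0,\qquad\partial_x\psi(-y_0,\delta_0)>0.$$

*Proof.* *(a)* The second term of (5) has the sign of $x-\delta$. Outside the exceptional case, the first term vanishes or has the same sign, because $g$ and $f$ are even and increase with $|x|$.

*(b)* By symmetry, it suffices to treat the exceptional case with $x=-y$, $\delta>y>0$ and $\beta$ of either sign. Here $\psi(-y,\delta)=g(\delta)F(y,\delta)$, where

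$$F(y,\delta)=(1-g(y))f'(y)\big(1-e^{f(y)-f(\delta)}\big)-\big[\sigma(y-\beta)-\sigma(-\delta-\beta)\big].\tag{6}$$

The bracket equals $\sigma(y-\beta)\sigma(\delta+\beta)(1-e^{-\delta-y})$. The reciprocal of the product of these two sigmoids is $1+e^{-\delta-y}+e^{\beta-y}+e^{-\beta-\delta}$. Since $\delta>y$, replacing $\beta$ by $|\beta|$ cannot decrease this reciprocal. The bracket is therefore at least

$$\sigma(y-|\beta|)\,\sigma(\delta)\,(1-e^{-\delta-y}).$$

On the other hand, $f'\le\tanh$ on $(0,\infty)$, so

$$1-e^{f(y)-f(\delta)}\le1-\frac{\cosh y}{\cosh\delta}=\frac{(1-e^{y-\delta})(1-e^{-\delta-y})}{1+e^{-2\delta}}<\sigma(\delta)(1-e^{-\delta-y}).$$

The last step uses $1-e^{y-\delta}<1-e^{-\delta}<\sigma(\delta)$. With (4), these bounds give $F<0$.

Thus the ratio $\operatorname{sign}(x-\delta)\psi/\min(|x-\delta|,1)$ is positive for $x\neq\delta$. It extends continuously to the compact set $[-\infty,\infty]\times[-2C_s,2C_s]$. Its value is $I(\delta)$ on the diagonal and $\alpha(1-g(\delta))+P_{\mp1}(\delta)$ at $x=\pm\infty$. Its minimum is therefore positive.

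*(c)* The supremum in (1) is positive, while the expression is negative near $0$ and vanishes at infinity. So a maximizer $y_0$ exists. Put

$$b(y)=\frac{f'(y)}{1+e^{\gamma_c+f(y)}}.$$

Then $b(y)\le\sigma(y-\beta)$, with equality at $y_0$, and hence $b'(y_0)=\sigma'(y_0-\beta)$.

We have $F(y_0,y_0)<0$, and $F(y_0,\infty)>0$ because $\gamma<\gamma_c$. Choose $\delta_0>y_0$ with $F(y_0,\delta_0)=0$, and write

$$F(y,\delta_0)=b(y)R(e^{f(y)})-\sigma(y-\beta)+\sigma(-\delta_0-\beta),\qquad R(t)=\frac{(1+e^{\gamma_c}t)(1-e^{-f(\delta_0)}t)}{1+e^\gamma t}.$$

At $t_0=e^{f(y_0)}$, the equation $F=0$ forces $R(t_0)<1=R(0)$. The function $(1+e^\gamma t)(R(t)-R(t_0))$ is a concave quadratic that is positive at $0$ and zero at $t_0$. Its derivative at $t_0$ is therefore negative, so $R'(t_0)<0$. Consequently,

$$\partial_yF(y_0,\delta_0)=\sigma'(y_0-\beta)(R(t_0)-1)+b(y_0)R'(t_0)\,t_0f'(y_0)<0.$$

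Since $\partial_x\psi(-y_0,\delta_0)=-g(\delta_0)\,\partial_yF(y_0,\delta_0)$, the claim follows. ∎

### A.3 Curvature floor and concentration

**Lemma 3 (Automatic information floor).** *Under A1–A2, $\mathbb EJ(\theta^*)\succeq\mu_0$ for a constant $\mu_0>0$, whatever the presentation orders.*

*Proof.* Let $v=(u,z)\in\Theta$ and $u_p=u_i-u_j$. Comparison $p$ contributes

$$g(1-g)\big(f'u_p+z_1\big)^2+g\,\sigma'(\Delta_p^*+\beta^*)\,(u_p+z_2)^2$$

to the expected Hessian form, with $g$ and $f'$ evaluated at the truth. By A2, both coefficients are bounded below by a positive constant. Keep one comparison per pair, and let $Q$ be the sum of the corresponding squares without their coefficients.

Around any triangle, a signed sum of the three numbers $u_p+z_2$ is an odd multiple of $z_2$. Their squares thus sum to at least $z_2^2/3$. Averaging over triangles gives $\binom n2z_2^2\le9Q$. It follows that $n\|u\|_2^2=\sum_pu_p^2\le20Q$. Since $|f'|\le1$, we also get $\binom n2z_1^2\le42Q$. Hence $n^2\|v\|^2\le CQ$. ∎

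With $\lambda=0$, minimizing this form over $u$ gives ABM's assumption A6.

**Lemma 4 (Concentration at a point).** *Under A1, at any deterministic $\theta$, w.h.p. $\|G-\mathbb EG\|_\infty\le C\varepsilon_n$ and $\|J-\mathbb EJ\|\le C\varepsilon_n$.*

*Proof.* The first bound follows from Hoeffding's inequality and a union bound.

For the second, let $X_p$ be the centered contribution of $p=(i,j)$ to $J$. Then $-D_p\preceq X_p\preceq D_p$, where

$$\langle v,D_pv\rangle=Cn^{-2}(u_i^2+u_j^2+\|z\|_2^2).$$

We have $\|D_p\|\le C/n$ and $\|\sum_pD_p\|\le C$. Writing $X_p=D_p^{1/2}Y_pD_p^{1/2}$ with $\|Y_p\|\le1$ gives $X_p^2\preceq\|D_p\|D_p$. Fact 1 now applies with $R,V\le C/n$. ∎

### A.4 From approximate to exact modes

The next lemma is deterministic, so it can be applied at exponentially many points at once.

**Lemma 5 (Existence and attraction).** *Assume A1 and fix $\mu>0$. There are constants $\eta_0,r_0,C>0$ with the following property. Suppose that $\bar\theta\in\Theta$, $\|G(\bar\theta)\|_\infty\le\eta\le\eta_0$ and $J(\bar\theta)\succeq\mu$. Then there is a mode $\hat\theta$ with*

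$$\|\hat\theta-\bar\theta\|_\infty\le C\eta,\qquad J(\hat\theta)\succeq\mu/2.$$

*Gradient flow from any $\theta\in\Theta$ with $\|\theta-\bar\theta\|_\infty\le r_0$ converges to $\hat\theta$. In particular, this ball contains no other stationary point.*

*Proof.* *Step 1: linear decay in the sup norm.* Let $J=J(\theta)\succeq\mu/2$ at some $\theta$. Test this inequality on $(e_i-\mathbf 1/n,0)$. Shift invariance of the likelihood gives $J_{ii}\ge\frac\mu2(1-\frac1n)\ge\mu/3$.

For $v\in\Theta$, the path $v(\tau)=e^{-\tau J}v$ satisfies $\|v(\tau)\|\le e^{-\mu\tau/2}\|v\|$. By (2), its score coordinates satisfy $\dot u_i=-J_{ii}u_i+O(\|v(\tau)\|)$. Integrating gives, for a constant $K\ge1$,

$$\|e^{-\tau J}v\|_\infty\le Ke^{-\mu\tau/3}\|v\|_\infty.\tag{7}$$

Integrating over $\tau$ shows that $\|J^{-1}v\|_\infty\le K'\|v\|_\infty$ on $\Theta$, with $K'=3K/\mu$.

*Step 2: existence.* The map $\theta\mapsto\theta-J(\bar\theta)^{-1}G(\theta)$ moves $\bar\theta$ by at most $K'\eta$. For small $\eta_0$, (3) makes it $\frac12$-Lipschitz on the sup-norm ball of radius $2K'\eta$ about $\bar\theta$ in $\Theta$. It therefore has a fixed point $\hat\theta$ there. By (3), $J(\hat\theta)\succeq\mu/2$.

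*Step 3: attraction.* Along the flow, $v=\theta-\hat\theta$ satisfies $\dot v=-J(\hat\theta)v+O(\|v\|_\infty^2)$ in the sup norm. Put

$$M(\tau)=\sup_{\tau'\le\tau}e^{\mu\tau'/3}\|v(\tau')\|_\infty.$$

Variation of constants and (7) give $M\le K\|v(0)\|_\infty+CM^2$. If $\|v(0)\|_\infty\le2r_0$ and $r_0$ is small, continuity yields $M\le2K\|v(0)\|_\infty$ for all time. Finally, decrease $\eta_0$ so that $2K'\eta_0\le r_0$. ∎

### A.5 Above the threshold: proof of Theorem 1(a)

We have $\mathbb EG(\theta^*)=(\lambda s^*/n,0)$. Lemmas 3–5 thus give, w.h.p., a mode within $C\varepsilon_n$ of $\theta^*$ that is the only stationary point within distance $r_0$. It remains to show that every stationary point in $\Theta_r$ lies within that distance.

*Step 1: concentration over unbounded scores.* Define

$$\phi_T(x)=\partial_x\ell_T(x,\zeta^*),\qquad \xi_{p,T}=\mathbf 1_{\{T_p=T\}}-\mathbb P(T_p=T).$$

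For a set $A$ of items and $p=(i,j)$, let $a_p=\mathbf 1_{\{i\in A\}}-\mathbf 1_{\{j\in A\}}$. Put

$$Z(A,s)=\sum_pa_p\big[\phi_{T_p}(\Delta_p)-\psi(\Delta_p,\Delta_p^*)\big]=\sum_T\sum_pa_p\,\xi_{p,T}\,\phi_T(\Delta_p).$$

Each $\phi_T'$ decays exponentially at $\pm\infty$, and

$$\phi_T(x)=\phi_T(-\infty)+\int\phi_T'(t)\mathbf 1_{\{x>t\}}\,dt.$$

Hence $|Z(A,s)|\le C\max_T\sup_t\big|\sum_pa_p\xi_{p,T}\mathbf 1_{\{\Delta_p>t\}}\big|$.

The indicators are determined by the weak ordering of the $2n$ numbers $s_i$ and $s_i+t$. They thus form at most $(2n)^{2n}$ patterns. Hoeffding's inequality and a union bound give, w.h.p.,

$$\sup_{A,s}|Z(A,s)|\le Cn^2\varepsilon_n.\tag{8}$$

If $A=\{i\}$ and $s$ differs from $s^*$ only at $i$, there are at most $m^*n$ terms and $n^2$ patterns. So w.h.p. we also have

$$\max_i\sup_{x\in\mathbb R}|Z(\{i\},s^*+xe_i)|\le Cn\varepsilon_n.\tag{9}$$

*Step 2: most errors are close to their median.* Let $(s,\zeta)\in\Theta_r$ be stationary. Put $u=s-s^*$ and $\eta=r+\varepsilon_n$. Let $m$ be a median of the $u_i$, and take $A=\{i:u_i>m\}$.

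Since $u$ is centered, $\sum_{i\in A}u_i\ge0$. The ridge therefore contributes at least $-\lambda C_sn$ to $\sum_{i\in A}\partial_{s_i}\mathcal L$. Replacing $\zeta$ by $\zeta^*$ changes this sum by at most $Cn^2r$. By (8),

$$0\ge\sum_pa_p\psi(\Delta_p,\Delta_p^*)-Cn^2\eta.$$

Whenever $a_p\ne0$, it equals the sign of $\Delta_p-\Delta_p^*$. At least $n/2$ items lie outside $A$, so Lemma 2(b) gives

$$\frac{c_0n}{2}\sum_{i\in A}\min(u_i-m,1)\le Cn^2\eta.$$

Together with the symmetric argument below the median, this yields

$$\sum_j\min(|u_j-m|,1)\le Cn\eta.\tag{10}$$

*Step 3: all errors are small.* Let $i$ maximize $u_i$. Then $u_i\ge\max(m,0)$, and so $\lambda s_i\ge-\lambda C_s$.

Replacing $s$ by $s^*+(u_i-m)e_i$ changes the gap between $i$ and $j$ by $|u_j-m|$. The functions $\phi_T$ are bounded and Lipschitz. By (10), the replacement changes the likelihood part of $\partial_{s_i}\mathcal L$ by at most $Cn\eta$. Now (9) and Lemma 2(b) give

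$$0\ge c_0(n-1)\min(u_i-m,1)-Cn\eta.$$

For small $r$ and large $n$, this implies $\max_ju_j-m\le C\eta$. Symmetrically, $m-\min_ju_j\le C\eta$. As $u$ is centered, $\|u\|_\infty\le2C\eta$. Choosing $r$ small enough makes $\|\theta-\theta^*\|_\infty\le r_0$. ∎

### A.6 Below the threshold: proof of Theorem 1(b)

Take $y_0,\delta_0$ from Lemma 2(c), applied with $\beta=|\beta^*|$. Let $B$ be the set of non-holders, and assume $c_1\le1/2$. We verify the hypotheses of Lemma 5 at all the points $\bar\theta_S=(s^S,\zeta^*)$ on a single event.

*Step 1: the event.* At $\bar\theta_S$, each holder leads the items of $B$ by some $x\in\{\delta_0,-y_0\}$. Consider one comparison between a holder and a non-holder. By the assumption on positions and the symmetry of (5), its expected derivative in the holder's score is $\psi(x,\delta_0)$, computed with $|\beta^*|$. At both values of $x$, this is zero and has positive derivative.

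Apply Hoeffding's inequality to the $2h$ choices of a holder and a lead. W.h.p., for each choice, the total loss of that holder's comparisons with $B$ has first derivative $O(n\varepsilon_n)$ in her score, and second derivative at least $\mu_1n$. Here $\mu_1>0$ is a constant.

The comparisons inside $B$ form a dense design, and at every $\bar\theta_S$ they are evaluated at the truth. We also require the conclusion of Lemma 4 for this subdesign. The resulting event does not depend on $S$.

*Step 2: the gradient.* Each item takes part in at most $m^*h$ comparisons not covered by Step 1. At most $m^*hn$ comparisons lie outside the subdesign on $B$, which controls the remaining part of $\nabla_\zeta\mathcal L$. Since derivatives are bounded,

$$\|G(\bar\theta_S)\|_\infty\le C(h/n+\varepsilon_n).$$

*Step 3: the Hessian.* Let $v=(u,z)\in\Theta$, and discard the nonnegative ridge term. Shift $u$ so that it sums to zero over $B$. This leaves the Hessian form unchanged and can only increase $\|v\|$.

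By Lemmas 3 and 4, the comparisons inside $B$ contribute at least $\mu_2(n\|u_B\|_2^2+n^2\|z\|_2^2)$, for a constant $\mu_2>0$. In the comparisons between $H$ and $B$, the terms in $u_i^2$ with $i\in H$ contribute at least $\mu_1n\|u_H\|_2^2$. By Cauchy–Schwarz, all other terms together have absolute value at most

$$C\|u_H\|_1\big(\|u_B\|_1+n\|z\|_2\big)+Ch\big(\|u\|_2^2+n\|z\|_2^2\big)\le C\sqrt{h/n}\;n^2\|v\|^2.$$

For small $c_1$, we obtain $J(\bar\theta_S)\succeq\frac12\min(\mu_1,\mu_2)$ for every $S$.

*Step 4: conclusion.* Lemma 5 gives the modes $\hat\theta_S$ and the stated bound. Distinct points $\bar\theta_S$ are at least $(\delta_0+y_0)/2$ apart, so the modes are distinct when $c_1$ is small and $n$ is large. ∎

### A.7 Reliability diagnostics: proof of Corollary 1

*Correlation.* We have $s^H=-(y_0/\delta_0)s^*$ and $\|s^H\|_2^2/n\sim y_0^2h/n$. By Theorem 1(b),

$$\|\hat s-s^H\|_2^2/n=O(h^2/n^2+\varepsilon_n^2)=o(h/n).$$

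So the correlation tends to $-1$, and $\operatorname{Var}(\hat s)\sim y_0^2h/n$.

*Reliability.* The sandwich covariance on $\Theta$ is $W^{-1}MW^{-1}$, where $W$ is the Hessian and $M=\sum_p\nabla\ell_{T_p}\nabla\ell_{T_p}^\top$. Bounded derivatives give $v^\top Mv\le Cn^2\|v\|^2$. Lemma 5 gives $v^\top Wv\ge C^{-1}n^2\|v\|^2$ for large $n$, with or without the ridge term. Hence

$$W^{-1}MW^{-1}\preceq CW^{-1}\preceq(C'/n)\,\mathrm{Id}.$$

Therefore $\nu=O(1/n)$ and $\rho=1-O(1/h)$.

*Condition numbers.* Let $x=y_0$ for $\hat\theta_H$ and $x=\delta_0$ for $\hat\theta_\emptyset$. The fitted edge weights converge uniformly to $I(0)$ within the two groups and to $I(x)$ between them. The Laplacian with these limiting weights has nonzero eigenvalues

$$nI(x),\qquad (n-h)I(0)+hI(x),\qquad hI(0)+(n-h)I(x).$$

Thus $\kappa\to\max(Q,1/Q)$, where

$$Q=\frac{I(x)}{I(0)}=\frac{4g(x)}{g(0)}\Big[(1-g(x))\tanh^2x+\sigma'(x)\Big].$$

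Since $\cosh y_0=2$, we have $1\le g(y_0)/g(0)\le2$, $\tanh^2y_0=3/4$ and $\sigma'(y_0)=1/6$. So $2/3\le Q\le22/3$ at the reversed mode.

Now let $\gamma^*\le-4$. Put $a=2e^{\gamma^*}<0.037$ and $D=\cosh\delta_0$. The equation $F(y_0,\delta_0)=0$ reads

$$\frac{\sqrt3}{2(1+2a)}\Big(1-\frac2D\Big)=\frac{3+\sqrt3}{6}-\sigma(-\delta_0).$$

The bounds $0<\sigma(-\delta_0)<1/(2D)$ give $15<D<100$. At the consistent mode, therefore,

$$Q\ge\frac{224}{225}\cdot\frac{4D}{(1+0.037D)^2}.$$

The right side first increases and then decreases in $D$. It exceeds $17$ at both $D=15$ and $D=100$, and hence in between. ∎

## Appendix B. Block Designs

### B.1 Reduction to finitely many types

Split the items into $k$ types of equal size, with true scores $t_a^*$. Score vectors are centered whenever they are used as points of $\Theta$. Given positive integers $w_{ab}$, compare each ordered pair of distinct items of types $(a,b)$ exactly $w_{ab}$ times. Then A1–A2 hold. Positive rational weights are also allowed, since clearing denominators only rescales the function $\Phi$ below and the speed of its flow.

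Put $E_q(t)=\log(1+e^{-t})+(1-q)t$. The expected loss at fitted gap $x$ and true gap $\delta$ is

$$\Lambda(x,\delta;\zeta)=E_{g^*}(f(x)+\gamma)+g^*E_{d^*}(x+\beta),\tag{11}$$

where $g^*=\sigma(f(\delta)+\gamma^*)$ and $d^*=\sigma(\delta+\beta^*)$. We write $g_0,d_0$ for their values at $\delta=0$. Define

$$\Phi(t,\zeta)=\sum_{a,b}w_{ab}\,\Lambda(t_a-t_b,\,t_a^*-t_b^*;\,\zeta).$$

Call a stationary point of $\Phi$ *stable* if its Hessian is positive definite modulo shifts of $t$, and

$$L_a:=\partial_{t_a}^2\Phi+2w_{aa}\Lambda_{xx}(0,0;\zeta)>0\quad\text{for every type }a.$$

The *reduced flow* is $\dot t=-k^{-1}\nabla_t\Phi$, $\dot\zeta=-k^{-2}\nabla_\zeta\Phi$.

**Lemma 6 (Lifting).** *Let $\bar\theta\in\Theta$ be the extension of a stable point that is constant on types. W.h.p. there is a mode within $C\varepsilon_n$ of $\bar\theta$ in the sup norm. If the reduced flow from the origin converges to the stable point, then w.h.p. gradient flow from the origin converges to this mode.*

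*Proof.* At bounded points that are constant on types, $\mathbb EG$ is the extension of $(k^{-1}\nabla_t\Phi,k^{-2}\nabla_\zeta\Phi)$, up to $O(1/n)$.

Decompose a score direction $u$ into its type means $\bar u$ and its centered parts $u_a'$ within types. The cross terms cancel, so

$$\mathbb E\,v^\top\nabla^2\mathcal L\,v=\frac{n^2}{k^2}(\bar u,z)^\top\nabla^2\Phi\,(\bar u,z)+\frac nk\sum_aL_a\|u_a'\|_2^2+O(n\|v\|^2).$$

The error accounts for the ridge and the absent pairs $(i,i)$. Stability gives $\mathbb EJ(\bar\theta)\succeq\mu$ for a constant $\mu>0$ and large $n$. Lemmas 4 and 5 then yield the mode.

For the second claim, let $\bar\theta(\tau)$ be the extension of the reduced trajectory. Fix a time $\tau_0$ at which it lies within $r_0/2$ of $\bar\theta$. Apply Lemma 4, with exponent $c+1$, at $n$ equally spaced times in $[0,\tau_0]$. Interpolating with (2) gives, w.h.p.,

$$\sup_{\tau\le\tau_0}\Big\|G(\bar\theta(\tau))+\frac{d}{d\tau}\bar\theta(\tau)\Big\|_\infty\le C\varepsilon_n.$$

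By (2) and Grönwall's inequality, the actual flow at time $\tau_0$ is within $C\varepsilon_n$ of $\bar\theta(\tau_0)$. Lemma 5 completes the proof. ∎

### B.2 Proof of Theorem 2

The middle type will rise quickly, because it is often compared with the bottom type. It overtakes the slowly moving top type and leaves it at the gap $-y_0$ of Lemma 2(c).

Reversing all presentation orders and negating the verdicts and $\beta$ preserves the model and the origin. We may thus assume $\beta^*\ge0$. Use three types, with

$$t_2^*-t_1^*=2y_0,\qquad t_3^*-t_2^*=\delta_0.$$

For a small rational $w>0$, set $w_{aa}=1$, $w_{21}=w$ and $w_{32}=w^2$. Give all other ordered pairs of types weight $w^3$.

*Step 1: the reduced flow.* Put $x=t_2-t_1$ and $q=t_3$. The scores sum to zero, so $t_3-t_2=(3q-x)/2$. With $e=w+\|\zeta-\zeta^*\|_\infty$, the flow satisfies

$$\begin{aligned}
\dot\gamma&=-\tfrac13\big[\sigma(f(0)+\gamma)-g_0\big]+O(w),\\
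\dot\beta&=-\tfrac13\,g_0\big[\sigma(\beta)-d_0\big]+O(w),\\
\dot x&=-\tfrac23\,w\big[\psi(x,2y_0)+O(e)\big],\\
\dot q&=-\tfrac13\,w^2\big[\psi((3q-x)/2,\delta_0)+O(e)\big].
\end{aligned}$$

Here $\psi$ is computed at $\zeta^*$, and the error bounds are uniform on the whole space.

*Step 2: confinement.* Choose $r_1,r_2,r_3,w$ in this order, each sufficiently small given the previous ones. Let

$$\mathcal K=\{|q|\le r_1,\ |x-2y_0|\le r_2,\ \|\zeta-\zeta^*\|_\infty\le r_3\}.$$

By the first two equations, $\zeta$ enters its range in a time bounded independently of $w$, and stays there. At that time $x=O(w)$.

By Lemma 2(a), $\psi(x,2y_0)$ is negative on $[-y_0,2y_0-r_2]$ and positive at $2y_0+r_2$. So $x$ enters its range within a further time $O(1/w)$, and stays there. At that time $q=O(w)$.

From then on, at $q=\pm r_1$ we have $(3q-x)/2=-y_0\pm\frac32r_1+O(r_2)$. By Lemma 2(c), $\dot q$ points inward at both ends. The trajectory therefore remains in $\mathcal K$.

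*Step 3: convergence.* The Hessian of $\Lambda(0,0;\zeta)$ in $\zeta$ is positive definite. Also $I(2y_0)>0$ and $\partial_x\psi(-y_0,\delta_0)>0$. Consider a direction $(z,\xi,\chi)$ in the coordinates $(\zeta,x,q)$. By continuity and Young's inequality, the Hessian form of $\Phi$ on $\mathcal K$ is at least

$$c_2\|z\|_2^2+w\big(c_2\xi^2-C\|z\|_2^2\big)+w^2\big(c_2\chi^2-C\xi^2-C\|z\|_2^2\big)-Cw^3\|(z,\xi,\chi)\|_2^2,$$

with $c_2,C>0$ independent of $w$. For small $w$, the function $\Phi$ is thus strongly convex on $\mathcal K$.

The reduced flow is a gradient flow confined to $\mathcal K$, so it converges to the unique stationary point there. This point is stable, because $\Lambda_{xx}(0,0;\zeta)$ is close to $I(0)>0$. It satisfies $t_3-t_2\le-y_0/2$. Lemma 6 now proves the theorem. ∎

### B.3 Proof of Theorem 3

It suffices to find nonnegative real weights, with $w_{aa}=0$, for which $\Phi$ has a nondegenerate local minimum modulo shifts that reverses two types. Such a point is stable. By the implicit function theorem, these properties survive a small change to positive rational weights, which can be chosen symmetric if the original weights are. Lemma 6 then applies.

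We give two constructions with a large parameter $X$. In each, after translating the variables and subtracting a constant, $\Phi$ converges in $C^2$ on compact sets to a function $\Phi_\infty$ as $X\to\infty$. A nondegenerate minimum of $\Phi_\infty$ then persists for large $X$. We fix such an $X$ before letting $n$ grow.

The limits follow from (11) and the identity $f(x)=\alpha|x|+\log(1+e^{-2\alpha|x|})$. Every discarded term is exponentially small in $X$, together with its first two derivatives.

*Construction 1: arbitrary $\alpha$ and $\zeta^*$.* Types $0,1,2,3$ have true score $0$, and type $4$ has true score $2X$. The nonzero weights are

$$w_{01}=w_{12}=w_{23}=w_{43}=1,\qquad w_{40}=e^{\alpha X},\qquad w_{10}=w.$$

Use the coordinates

$$t_a-t_{a-1}=X+x_a\ \ (a=1,2,3),\qquad t_3-t_4=X+x_4,\qquad\gamma=\gamma'-\alpha X,\qquad\beta=\beta'+X.$$

Put $\bar x=x_1+x_2+x_3-x_4$. For the pair $(4,0)$, the gate predictor is $\alpha X+\gamma'+\alpha\bar x+o(1)$. Its loss is $e^{-\alpha X-\gamma'-\alpha\bar x}+O(Xe^{-2\alpha X})$. The other pairs are read directly from (11), and we obtain

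$$\begin{aligned}
\Phi_\infty={}&\sum_{a=1}^3\big[E_{g_0}(\gamma'+\alpha x_a)+g_0E_{d_0}(\beta'-x_a)\big]+E_1(\gamma'+\alpha x_4)+E_1(\beta'-x_4)+e^{-\gamma'-\alpha\bar x}\\
&+w\big[E_{g_0}(\gamma'+\alpha x_1)+g_0(1-d_0)(\beta'+x_1)\big].
\end{aligned}$$

Each nonlinear term is a function with positive second derivative, applied to a linear form. These forms vanish simultaneously only at the origin. Hence the Hessian of $\Phi_\infty$ is positive definite everywhere.

To see that a minimum exists, write $t_-=\max(-t,0)$. We have $E_q(t)\ge\min(q,1-q)|t|$, $E_1(t)\ge t_-$ and $e^{-t}\ge t_-$. Therefore

$$\Phi_\infty\ge c_3U+wg_0(1-d_0)(\beta'+x_1),\tag{12}$$

where $c_3>0$ does not depend on $w$, and

$$U=\sum_{a=1}^3\big(|\gamma'+\alpha x_a|+|\beta'-x_a|\big)+(\gamma'+\alpha x_4)_-+(\beta'-x_4)_-+(\gamma'+\alpha\bar x)_-.$$

The function $U$ vanishes only on the ray

$$x_1=x_2=x_3=x_4=\beta'=-\gamma'/\alpha\ge0.$$

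On the unit sphere, $\beta'+x_1$ is positive near this ray, and $U$ is bounded away from zero elsewhere. For small $w>0$, the right side of (12) is thus positive on the whole sphere. It is positively homogeneous, so $\Phi_\infty$ is coercive and has a nondegenerate minimum.

For large $X$, the corresponding local minimum of $\Phi$ has $t_4-t_3\le-X/2$, whereas $t_4^*-t_3^*=2X$.

*Construction 2: balanced orders, with $\alpha=1$ and $\beta^*=0$.* Types $0,\dots,N$ have true score $0$, and one more type $\star$ has true score $NX$. The weights are symmetric, and the nonzero ones are

$$w_{a-1,a}=\tfrac12\ \ (1\le a\le N),\qquad w_{\star N}=\tfrac12A_1,\qquad w_{\star0}=\tfrac12A_2e^{(N-1)X}.$$

We choose $N\ge2$ and $A_1,A_2>0$ below. Use the coordinates $t_a-t_{a-1}=X+x_a$, $t_N-t_\star=y$ and $\gamma=\gamma'-X$, leaving $\beta$ unchanged. Then

$$\Phi_\infty=\sum_{a=1}^N\Big[E_{g_0}(\gamma'+x_a)+\frac{g_0x_a}{2}\Big]+A_1\big[V(y,\beta)-\gamma'\big]+A_2\exp\Big(y-\gamma'-\sum_ax_a\Big),$$

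where

$$V(y,\beta)=\tfrac12\log(1+e^{y+\beta})+\tfrac12\log(1+e^{y-\beta})-f(y).$$

At $(y,\beta)=(\log6,0)$,

$$V_y=-\frac{23}{259},\qquad V_\beta=V_{y\beta}=0,\qquad V_{yy}=\frac6{49}-\frac{144}{1369}>0,\qquad V_{\beta\beta}=\frac6{49}.$$

Take $N$ large enough that $b:=141g_0/(23N-282)$ lies in $(0,1-g_0)$. Define $\gamma',A_1,A_2$ by

$$\sigma(\gamma')=g_0+b,\qquad\frac{23}{259}A_1=6A_2e^{-\gamma'}=b+\frac{g_0}2.$$

At this $\gamma'$, with $x_a=0$, $y=\log6$ and $\beta=0$, the derivatives in $x_a$, $y$ and $\beta$ vanish. The derivative in $\gamma'$ is $Nb-\frac{282}{23}(b+g_0/2)$, which is zero by the choice of $b$.

The Hessian at this point is a sum of positive semidefinite forms. A null direction must satisfy

$$dy=d\beta=0,\qquad dx_a=-d\gamma',\qquad d\gamma'+\sum_adx_a=0.$$

Since $N\ge2$, the direction is zero, and the minimum is nondegenerate. For large $X$, the corresponding local minimum of $\Phi$ has $t_\star-t_N$ close to $-\log6$, whereas $t_\star^*-t_N^*=NX$. ∎
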